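# Complexity of constant capacitated lot sizing with step-wise production and storage costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-item lot sizing without backlogging, with a constant capacity $P$. In addition to setup and linear costs, production is charged per batch of size $B$ and storage is charged per pallet of size $C$. Both sizes are constant over time and written in binary. We prove that the problem is polynomial for all $B$, $C$ and $P$ when the linear costs are non-speculative, however the setup, batch and pallet costs vary over time. The algorithm works along the quantity axis, which it compresses with Euclid's algorithm. With speculative linear costs, the problem stays polynomial if one of $B$ and $C$ divides the other, but it is NP-hard for $B=C+1$. Finally, suppose that batch and pallet costs are stationary, that there is no linear holding cost, and that the unit price grows in each period by a fixed multiple $\theta\ge0$ of the pallet cost per unit. The problem is then NP-hard for $\theta=1$ and polynomial for every other $\theta$.

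**keywords:** Single-item lot sizing, step-wise costs, storage by pallets, Euclid's algorithm, computational complexity.

## 1 Introduction

In the capacitated lot sizing problem with step-wise costs (CLSP-SW) of Akbalik and Rapine (2008, 2012), a batch or a truck is paid in full as soon as it is used. Storage costs, on the other hand, are concave. Yet storage space is often bought in the same way as transport: one rents a pallet position, a tank or a container, and pays for it whether or not it is full. Its size need not be related to the batch size.

We ask whether the problem remains tractable when *both* costs are staircases, each with its own step length. We call this problem CLSP-SWS. To our knowledge, its complexity has not been studied.

The difficulty is arithmetical. Full batches preserve cumulative production modulo $B$, whereas the empty space on the pallets depends on its value modulo $C$. When early production is attractive, the best stock may be any one of exponentially many multiples of $B$ above the minimum.

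The answer depends on which cost makes early production attractive.

- If the linear costs are non-speculative, the problem is polynomial for all $B$, $C$ and $P$, with arbitrary non-negative setup, batch and pallet costs (Theorem 1).
- For arbitrary non-negative costs, it is polynomial when the two sizes are nearly divisible, or when anticipating production is never close to breaking even. Both conditions are measured by a parameter $\Lambda$ defined in Section 3 (Theorem 2).
- A steadily rising unit price can make the problem NP-hard, even without capacity or setups and with all other costs stationary (Theorem 3).

Section 2 discusses related work and Section 3 states the model. Section 4 gives dominance properties. Section 5 treats non-speculative linear costs, Section 6 treats arbitrary linear costs, and Section 7 concludes.

## 2 State of the art

We first review the closest lot sizing results, and then the tools that we borrow from other fields.

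Wagner and Whitin (1958) and Florian and Klein (1971) solve concave cost models by splitting the horizon at periods with no stock. Lippman (1969) studies a fixed cost per batch. Polynomial algorithms for a constant batch size and time-varying costs are given by Pochet and Wolsey (1993), Li et al. (2004) and Van Vyve (2007). Time-dependent batch sizes lead to NP-hard problems (Akbalik and Rapine, 2013).

The closest work is that of Akbalik and Rapine (2008, 2012), who combine setups, batches and a constant capacity. With non-increasing unit and batch costs, they obtain running times $\mathcal O(T^3)$ for $P=+\infty$, $\mathcal O(T^4)$ when $B$ divides $P$, and $\mathcal O(T^6)$ in general. Properties 3 and 4 of their 2008 paper are proved by postponing production, so they remain valid for any non-decreasing storage cost. Pallets therefore create a new difficulty only when production costs can rise. We reuse the first of these two properties.

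On the storage side, Swoveland (1975) considers piecewise concave costs, and Atamtürk and Küçükyavuz (2008) consider one fixed charge on the stock of each period. Koca et al. (2014) and Papadopoulos (2026) give polynomial algorithms for piecewise concave models with a fixed number of production breakpoints. Mehiri et al. (2026) explain many polynomial cases by a short list of candidate cumulative productions. These results give no polynomial bound for two staircases that each have exponentially many steps. The approximation scheme of Chubanov et al. (2006) for monotone costs does cover such functions, and our concern is exact optimization.

Euclid's algorithm has long been used for integer programs in two variables (Hirschberg and Wong, 1976). It also gives short descriptions of the words generated by a rotation (Rauzy, 1979; Lothaire, 2002, Chapter 2). Our Lemma 1 is an algorithmic form of this classical fact. Its two-letter case is folklore under the name "universal Euclidean algorithm". Evaluating a compressed word or graph through summaries of its parts is also standard (Lengauer and Wanke, 1988; Lohrey, 2012). Our contribution in Section 5 is to bring a capacitated lot sizing problem into a form where these tools apply.

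## 3 Problem formulation

Integer demands $d_t\ge0$ are given for $t=1,\dots,T$, with $T\ge2$. A *plan* chooses integer quantities $x_t$. We write
$$X_t=x_1+\dots+x_t,\qquad D_t=d_1+\dots+d_t,\qquad s_t=X_t-D_t,$$
so that $s_t$ is the stock at the *end* of period $t$. The sizes $B$, $C$ and $P$ are positive integers, and all cost coefficients are non-negative rationals.

**Production.** Producing $x$ units in period $t$ costs
$$p_t(x)=f_t\mathbf 1_{\{x>0\}}+a_t\lceil x/B\rceil+c_tx .$$

**Storage.** Keeping $s$ units at the end of period $t$ costs
$$H_t(s)=g_t\lceil s/C\rceil+h_ts .$$

CLSP-SWS asks to minimize $\sum_t\big(p_t(x_t)+H_t(s_t)\big)$ subject to
$$0\le x_t\le P,\qquad s_t\ge0,\qquad s_0=s_T=0 .$$
Real quantities would give the same optimum, since fixing the numbers of batches and pallets leaves a flow problem with integer data.

We assume that the instance is feasible and that $D_T\ge1$. If $P\ge D_T$, the capacity is irrelevant. We refer to this case as $P=+\infty$ and use the value $P=B\lceil D_T/B\rceil$ in the computations.

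The linear costs are *non-speculative* if
$$c_{t+1}\le c_t+h_t\qquad(1\le t<T).\tag{NS}$$
This condition does not involve $f_t$, $a_t$ or $g_t$.

For general costs we use one more parameter. For $1\le i\le j<T$, let
$$g(i,j)=\sum_{t=i}^jg_t,\qquad
\eta(i,j)=\Big(c_i+\frac{a_i}B\Big)+\sum_{t=i}^j\Big(h_t+\frac{g_t}C\Big)-\Big(c_{j+1}+\frac{a_{j+1}}B\Big).$$
Thus $\eta(i,j)$ is the extra cost per unit of producing in period $i$ rather than $j+1$, when all batches and pallets are full. Define
$$\varepsilon=\min_{g(i,j)>0}\frac{C\,|\eta(i,j)|}{g(i,j)},\qquad
q=\frac{\min(B,C)}{\gcd(B,C)},\qquad
\Lambda=\min\Big\{q,\ 1+\frac1\varepsilon\Big\}.$$
An empty minimum is $+\infty$, and $1/0=+\infty$. Note that $\Lambda=1$ if one of $B$ and $C$ divides the other.

## 4 Dominance properties

The *reference plan* is the optimal plan whose vector $(X_1,\dots,X_T)$ is lexicographically smallest.

**Property 1 (after Akbalik and Rapine, 2008).** *Under (NS), every period $t$ of the reference plan has $s_{t-1}=0$, or $x_t=P$, or $x_t\in B\mathbb Z$.*

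*Proof.* Suppose that none of these holds, and let $\tau<t$ be the last earlier period with production. Then $s_\tau\ge\dots\ge s_{t-1}\ge1$, so one unit can be moved from $\tau$ to $t$. This adds no setup, batch or pallet. The linear costs change by $c_t-c_\tau-\sum_{i=\tau}^{t-1}h_i\le0$. The new plan is optimal and lexicographically smaller, a contradiction. □

Property 1 does not say how many full batches to produce.

**Example 1.** Take $d=(7,41)$, $B=8$, $C=5$, $P=+\infty$, $a=(10,41)$ and $g_1=20$, with all other costs zero. Property 1 leaves seven plans:

| $s_1$ | 0 | 1 | 9 | 17 | 25 | 33 | 41 |
|---|---|---|---|---|---|---|---|
| cost | 256 | 235 | 224 | 233 | **222** | 231 | 240 |

With a concave storage cost, the best of the last six plans would be found at $s_1=1$ or $s_1=41$. Here it is at $s_1=25$, which is congruent to $1$ modulo $8$ and to $0$ modulo $5$.

The next property does not need (NS). Let $m=\min(B,C)$, $M=\max(B,C)$ and
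$$\mathcal D=\{D_u+kP:\ 0\le u\le T,\ k\in\mathbb Z,\ |k|\le T\}.$$

**Property 2.** *In the reference plan, for every $t$:*

*(a) $X_t$ is within distance $(T+1)\Lambda M$ of $\mathcal D$;*

*(b) $X_t$ is within distance $(T+1)m$ of $\mathcal D+M\mathbb Z$;*

*(c) there are $u$ and $k$, with $|k|\le T$, such that $X_u\equiv D_u \pmod C$ and $X_t\equiv X_u+kP\pmod B$.*

*Proof.* For $1\le i\le j<T$, consider adding $\delta$ to all of $X_i,\dots,X_j$, or subtracting $\delta$ from them. These two *shifts* change only $x_i$, $x_{j+1}$ and $s_i,\dots,s_j$. Suppose both are feasible. Neither can reduce the cost. Their cost changes cannot have a non-positive sum either, since the downward shift would then be optimal and lexicographically smaller.

In each case below we choose $\delta$ and declare certain values *blocked*, always including a zero stock. We show that one of $x_i,x_{j+1},s_i,\dots,s_j$ must be blocked, for all $i\le j$. This has the following consequence:

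(∗) For each $t$ there is an index $u$ such that $s_u$ is blocked, and so is every production in periods $\min(t,u)+1,\dots,\max(t,u)$.

Indeed, take the maximal interval of indices around $t$ that are joined by blocked productions. If it contains $0$ or $T$, take that index as $u$. Otherwise its two boundary productions are unblocked, so it contains a blocked stock.

In all three cases, unblocked values allow both shifts, and no setup is added.

*(c)* Take $\delta=1$. Block the productions in $B\mathbb Z\cup\{P\}$ and the stocks in $C\mathbb Z$. If nothing is blocked, neither shift adds a batch or a pallet, and the linear changes cancel. This is impossible, and (∗) gives (c).

*(b)* Take $\delta=m$. Block the productions and stocks at distance less than $m$ from $M\mathbb Z$, and the productions above $P-m$. If nothing is blocked, a staircase of step $m$ changes by opposite amounts in the two shifts, and a staircase of step $M>m$ does not increase. The sum of the cost changes is again non-positive, which is impossible. Now (∗) gives (b).

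*(a)* Block the productions and stocks below $\delta$, and the productions above $P-\delta$. It suffices to establish (∗) for some $\delta\le\Lambda M$.

If $\Lambda=q$, take $\delta=\operatorname{lcm}(B,C)=qM$. Each staircase changes by opposite amounts in the two shifts, and we conclude as before.

Otherwise let $\delta$ be the least multiple of $B$ greater than $C/\varepsilon$, so that $\delta\le\Lambda M$. If nothing is blocked, the two cost changes are at most $\pm\delta\,\eta(i,j)+g(i,j)$. When $g(i,j)=0$, their sum is non-positive. When $g(i,j)>0$, we have $\delta|\eta(i,j)|>g(i,j)$, so one of them is negative. Both are impossible. □

## 5 Polynomial algorithm for non-speculative linear costs

Let $L=\log_2(2+C+D_T)$.

**Theorem 1.** *Under (NS), CLSP-SWS is solvable in polynomial time for all $B$, $C$ and $P$. The number of arithmetic operations is $\mathcal O(TW^5L\log T)$, where $W=\mathcal O(T)$ if $P=+\infty$, $W=\mathcal O(T^2)$ if $B$ divides $P$, and $W=\mathcal O(T^3)$ in general.*

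If $P<B$, replacing $B$ by $P$ changes no cost. We may thus assume that $Q=\lfloor P/B\rfloor$ satisfies $1\le Q\le D_T$. Let $b_t=a_t+c_tB$ be the cost of a full batch.

A *regular segment* on periods $u,\dots,v$ is a feasible partial plan with $s_{u-1}=s_v=0$ and $x_{u+1},\dots,x_v\in B\mathbb Z\cup\{P\}$. Let $\Gamma(u,v)$ be the least cost of such a segment, or $+\infty$ if there is none. By Property 1, the optimal cost is $OPT(T)$, where
$$OPT(0)=0,\qquad OPT(v)=\min_{1\le u\le v}\{OPT(u-1)+\Gamma(u,v)\}.\tag{1}$$

Fix $v$. We express all the values $\Gamma(u,v)$ as distances in a graph with few rows and possibly exponentially many columns. We then compute these distances without listing the columns.

### 5.1 Folding the quantity axis

Read a segment backward from $X_v=D_v$. Each cumulative production can be written as
$$\xi=D_v-jP-(kQ+n)B,\qquad 0\le j,k\le T,\quad 0\le n\le Q.\tag{2}$$
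Producing at most $Q$ batches amounts either to increasing $n$, or to increasing $k$ by one and then decreasing $n$. The capacity is therefore enforced by the direction of travel, and the batches need not be counted.

The graph $G_v$ has columns $n=0,\dots,Q$. For $1\le t\le v$ and $0\le j,k\le T$, it has rows
$$\mathrm{main}(t,j,k),\qquad \mathrm{right}(t,j,k),\qquad \mathrm{left}(t,j,k),\qquad \mathrm{end}(t).$$
The node of $\mathrm{main}(t,j,k)$ in column $n$ represents $X_t=\xi$, with $\xi$ given by (2). If $\xi<D_t$, no arc leaves it. Otherwise it has the following arcs within its column. The length of each is $H_t(\xi-D_t)$ plus the amount shown.

| Type | Head | Additional length | Production in period $t$ |
|---|---|---|---|
| 1 | $\mathrm{main}(t-1,j,k)$ | $0$ | none |
| 2 | $\mathrm{main}(t-1,j+1,k)$ | $p_t(P)$ | $P$ |
| 3 | $\mathrm{right}(t,j,k)$ | $f_t$ | full batches |
| 4 | $\mathrm{left}(t,j,k+1)$ | $f_t+Qb_t$ | full batches |
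| 5 | $\mathrm{end}(t)$, if $\xi-D_{t-1}\le P$ | $p_t(\xi-D_{t-1})$ | first of the segment |

The remaining arcs are as follows.

- In $\mathrm{right}(t,j,k)$, an arc of length $b_t$ goes from column $n$ to column $n+1$.
- In $\mathrm{left}(t,j,k)$, an arc of length $-b_t$ goes from column $n+1$ to column $n$.
- In $\mathrm{end}(t)$, an arc of length $0$ goes from column $n+1$ to column $n$.
- In each column, *exit arcs* of length $0$ go from $\mathrm{right}(t,j,k)$ and $\mathrm{left}(t,j,k)$ to $\mathrm{main}(t-1,j,k)$.

Arcs whose head does not exist are omitted.

Order the rows by decreasing $t$, with the main rows first for each $t$. Every arc either goes to a later row or moves along its own row in a fixed direction. Hence $G_v$ is acyclic.

**Property 3.** *$\Gamma(u,v)$ is the distance from $\mathrm{main}(v,0,0)$ to $\mathrm{end}(u)$, both taken in column $0$.*

*Proof.* Such a path visits one main node for each $t=v,\dots,u$, and so defines values $X_t\ge D_t$. Travelling from column $n$ to column $n'$ represents $n'-n$ batches after an arc of type 3, and $Q+n'-n$ batches after an arc of type 4. In both cases this number $y$ lies in $[0,Q]$, and the charge $f_t+yb_t$ is at least $p_t(yB)$. All other costs are charged exactly. The path thus gives a regular segment whose cost is at most its length.

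Conversely, follow a regular segment backward. Use type 5 for period $u$. In the other periods, use types 1 and 2 for productions $0$ and $P$. For $y\in[1,Q]$ full batches, starting from column $n$, use type 3 if $n+y\le Q$. Otherwise use type 4 and stop in column $n+y-Q\le n$. The length of this path equals the cost of the segment. □

Let $W=\mathcal O(T^3)$ be the number of rows. If $B$ divides $P$, type 2 is unnecessary, so we keep only $j=0$ and $W=\mathcal O(T^2)$. If $P=+\infty$, type 4 is also unnecessary, so we keep only $j=k=0$ and $W=\mathcal O(T)$.

### 5.2 Making the columns repeat

The arc lengths drift with $n$. We remove this drift with node potentials. Put
$$r_n=nB\bmod C,\qquad \omega_t(n)=g_t\lfloor nB/C\rfloor+h_tBn,\qquad \Pi_t(n)=\sum_{\tau=t+1}^v\omega_\tau(n).$$
In column $n$, the nodes of period $t$ receive potential $\Pi_t(n)$ in the main rows, $\Pi_{t-1}(n)$ in the right and left rows, and $\Pi_{t-1}(n)+b_tn$ in the end row.

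Add to each arc the potential of its head minus that of its tail. All potentials vanish in column $0$, so the distances in Property 3 are unchanged. *Slice* $n$ is the subgraph induced by columns $n$ and $n+1$, with these new lengths.

**Property 4.** *The set $\{0,\dots,Q-1\}$ can be split into $\mathcal O(W)$ intervals, called ranges, with the following property. On each range, slice $n$ equals $\varphi(r_n)$, where $\varphi$ is an explicitly computable map on $\{0,\dots,C-1\}$ that is constant on each of $\mathcal O(W)$ intervals.*

*Proof.* Consider the row $\mathrm{main}(t,j,k)$ and let $e=D_v-jP-kQB-D_t$. Then $\xi-D_t=e-nB$. The potentials add $\omega_t(n)$ to the arcs of types 1 to 4, and
$$H_t(e-nB)+\omega_t(n)=g_t\Big\lceil\frac{e-r_n}{C}\Big\rceil+h_te .$$
They add a further $b_tn$ to the arc of type 5, and
$$p_t(e+d_t-nB)+b_tn=f_t\mathbf 1_{\{e+d_t>nB\}}+a_t\Big\lceil\frac{e+d_t}B\Big\rceil+c_t(e+d_t).$$
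Exit arcs keep length $0$. The length of an arc between columns $n$ and $n+1$ depends on $n$ only through
$$\lfloor (n+1)B/C\rfloor-\lfloor nB/C\rfloor=\lfloor(r_n+B)/C\rfloor .$$

The existence of the arcs of a slice, and the indicators above, are decided by $\mathcal O(W)$ comparisons of $n$ with constants. These comparisons define the ranges. Within a range, the slice is determined by $\mathcal O(W)$ quantities of the forms
$$\Big\lceil\frac{e-r_n}C\Big\rceil,\qquad\Big\lceil\frac{e-((r_n+B)\bmod C)}C\Big\rceil,\qquad\Big\lfloor\frac{r_n+B}C\Big\rfloor .$$
Each is a step function of $r_n\in\{0,\dots,C-1\}$ with at most two jumps. □

A *strip* is obtained by gluing slices side by side. Every strip is acyclic, by the ordering of the rows given above. Its *summary* is the $2W\times2W$ matrix of distances between the nodes of its first and last columns.

The summary of two glued strips is determined by their two summaries. To compute it, treat the entries as arcs on the $3W$ nodes of the three boundary columns, and find all distances in $\mathcal O(W^3)$ operations. This accounts for paths that cross the common column several times. Since gluing is associative, the summaries form a monoid once we adjoin an identity.

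### 5.3 Products along a rotation

**Lemma 1.** *Let $\varphi$ map $\{0,\dots,C-1\}$ to a monoid, and suppose it is constant on each of $K$ given intervals. For integers $r$, $B$ and $N\ge0$, the ordered product*
$$\prod_{n=0}^{N-1}\varphi\big((r+nB)\bmod C\big)$$
*can be computed with $\mathcal O\big(K\log(2K)\log(2C)+\log(N+2)\big)$ monoid multiplications and arithmetic operations.*

*Proof.* Reduce $B$ and $r$ modulo $C$. Let $0=\beta_0<\dots<\beta_K=C$ be the cuts, and let $\varphi_i$ be the value on $[\beta_{i-1},\beta_i)$. We require $C-B$ to be a cut. This adds at most one interval at the start, and the recursion will preserve the requirement.

If $B=0$, use repeated squaring. If $B>C/2$, apply the reflection $r\mapsto C-1-r$. It replaces the step by $C-B$ and each cut $\beta$ by $C-\beta$, so the requirement still holds. We may thus assume $0<B\le C/2$.

Split the sequence of residues into *laps*, starting a new lap whenever it wraps around $C$. A complete lap starts at some $\rho\in\{0,\dots,B-1\}$ and has product
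$$\psi(\rho)=\varphi_1^{\,n_1(\rho)}\cdots\varphi_K^{\,n_K(\rho)},\qquad
n_i(\rho)=\Big\lceil\frac{\beta_i-\rho}B\Big\rceil-\Big\lceil\frac{\beta_{i-1}-\rho}B\Big\rceil .$$
The next lap starts at $(\rho-C)\bmod B$. Only the first and last laps can be incomplete, and each of these is a product of at most $K$ powers. The product over the complete laps is an instance of the same problem, with map $\psi$, modulus $B$ and step $B'=(-C)\bmod B$.

As cuts for $\psi$ we can take $0$, $B$ and the numbers $\beta_i\bmod B$. The cuts $C$ and $C-B$ have the same residue, so there are still at most $K$ intervals. Moreover, $B-B'$ equals $C\bmod B$ or $B$, so it is a cut, as required.

To tabulate $\psi$, place the $K$ powers at the leaves of a balanced binary tree of partial products, and sweep $\rho$ through the new cuts. Each ceiling changes at most once, so at most $2K$ leaves are updated. Each update takes $\mathcal O(\log(C/B)+\log(2K))$ multiplications.

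One level of the recursion therefore costs $\mathcal O\big(K\log(C/B)+K\log(2K)\big)$. The next modulus is $B\le C/2$. Hence there are at most $\log_2C$ levels, and the terms $\log(C/B)$ telescope. □

**Algorithm 1**

1. For $v=1,\dots,T$:
   - determine the ranges and the maps $\varphi$ of Property 4;
   - compute the summary of each range with Lemma 1;
   - multiply these summaries in order, and read off all $\Gamma(u,v)$ by Property 3.
2. Return $OPT(T)$, computed from (1).

**Complexity analysis.** For each $v$ there are $\mathcal O(W)$ ranges. Each needs $\mathcal O(WL\log T)$ products, at $\mathcal O(W^3)$ operations per product. This dominates the construction of the initial summaries and gives the bound in Theorem 1.

Scale the costs to integers. Every finite entry of a product is a sum of at most $3W$ entries of its factors. Since there are polynomially many products, all numbers have polynomial length.

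An optimal plan is obtained by storing, with each entry, the sequence of entries from which it was formed. A path of $G_v$ changes row only $\mathcal O(T)$ times. We expand only the entries whose endpoints lie in different rows, of which there are $\mathcal O(T)$ at each depth. Keeping the width of each strip then gives the columns of the main nodes, and hence the plan. This proves Theorem 1. □

## 6 Arbitrary linear costs

### 6.1 Case with a small parameter $\Lambda$

**Theorem 2.** *CLSP-SWS is solvable in time polynomial in the input length and $\Lambda$. In particular, it is polynomial if one of $B$ and $C$ divides the other, or if $\varepsilon$ is bounded below by a positive constant.*

*Proof.* Consider the points of $\mathcal D+M\mathbb Z$ within distance $(T+1)(\Lambda+1)M$ of $\mathcal D$. Since $|\mathcal D|=\mathcal O(T^2)$, there are $\mathcal O(T^5\Lambda)$ of them. Let $\Omega$ be the union of the intervals of radius $(T+1)m$ centered at these points. By Property 2(a) and (b), every $X_t$ of the reference plan lies in $\Omega$.

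Both $B$ and $C$ are at least $m$. A residue class modulo either of them therefore has $\mathcal O(T^6\Lambda)$ members in $\Omega$. Enumerate the sets
$$\mathcal A=\{z\in\Omega:\ z\equiv D_u \ (\mathrm{mod}\ C)\text{ for some }u\},$$
$$\mathcal X=\{z\in\Omega:\ z\equiv z'+kP\ (\mathrm{mod}\ B)\text{ for some }z'\in\mathcal A,\ |k|\le T\}.$$
Their sizes are $\mathcal O(T^7\Lambda)$ and $\mathcal O(T^{14}\Lambda^2)$. By Property 2(c), every $X_t$ of the reference plan lies in $\mathcal X$. A shortest path over the feasible states $(t,X_t)$ with $X_t\in\mathcal X$ gives an optimal plan. □

### 6.2 General case

**Theorem 3.** *CLSP-SWS is NP-hard, even when $P=+\infty$, $B=C+1$, and, for all $t$,*
$$f_t=h_t=0,\qquad a_t=a,\qquad g_t=C,\qquad c_t=t .$$

*Proof.* Since $\sum_t tx_t=\sum_ttd_t-\sum_ts_t$, the cost of a plan is
$$\sum_ttd_t+a\sum_t\lceil x_t/B\rceil+\sum_te_t,\qquad\text{where } e_t=(D_t-X_t)\bmod C .$$
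Here $e_t$ is the empty space on the pallets. The idea is that a partly filled batch can bring the stock back to a multiple of $C$, but only a limited amount of batch space may be left unused.

*Construction.* We reduce from the following NP-complete version of PARTITION (Garey and Johnson, 1979, problem SP12). Given positive integers $\alpha_1,\dots,\alpha_k$, with $k$ and $\sum_i\alpha_i$ even, decide whether some $k/2$ of them sum to half the total. Define
$$\nu_i=(2k+1)\alpha_i,\qquad \nu=\sum_i\nu_i,\qquad \lambda=4k-2,\qquad N=2\lambda^2\nu,\qquad C=2kN,$$
$$z_i=N+\nu_i,\qquad z_i'=N-(\lambda+1)\nu_i,\qquad Z=\tfrac12\sum_iz_i,\qquad R=k+Z .$$
Direct substitution gives
$$0<z_i'<z_i<2N,\qquad R\le C/2,\qquad R+z_i<C,\qquad 2C-z_i-z_i'=\lambda z_i.\tag{3}$$
The numbers $z_i$ and $Z$ are multiples of $2k+1$. Since $N>\nu$, the PARTITION instance has a solution if and only if $\sum_{i\in F}z_i=Z$ for some set $F$.

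The horizon consists of $k$ blocks of $2\lambda+2$ periods. The demands of block $i$ are
$$C-z_i,\quad z_i-z_i',\quad z_i',\quad 0,\ \dots,\ 0 .$$
We add $CZ$ to the demand of the last period of the horizon, so that $D_T=CR$.

Call the first two periods of a block its *notch*, and the other $2\lambda$ periods its *plateau*. Then $D_t\equiv\delta_t\pmod C$, where $\delta_t$ equals $-z_i$ and then $-z_i'$ in notch $i$, and equals $0$ on the plateaus.

Set $a=\lambda Z+1$. Every plan uses at least $\lceil CR/(C+1)\rceil=R$ batches. A plan therefore costs at most $\sum_ttd_t+aR+\lambda Z$ if and only if
$$\text{it uses exactly $R$ batches and }\ \sum_te_t\le\lambda Z.\tag{4}$$

*From a partition to a plan.* Suppose that $\sum_{i\in F}z_i=Z$. Each block will start with a stock that is a multiple of $C$.

- For $i\in F$, produce $C-z_i$, $(z_i-z_i')B$ and $z_i'B$ in the first three periods. This uses $1+z_i$ batches, leaves no empty pallet space, and raises the stock by $Cz_i$.
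- For $i\notin F$, produce $C$ in the first period. This uses one batch and restores the stock by the third period. The empty space is $2C-z_i-z_i'=\lambda z_i$.

The accumulated stock $CZ$ meets the last demand, and (4) holds.

*From a plan to a partition.* Consider a plan satisfying (4). Let $Y_t$ be the number of batches used up to period $t$, and let $U_t=BY_t-X_t$ be their total unused space. Both sequences are non-decreasing, from $0$ to $R$. Put $w_t=Y_t-U_t$. Then
$$w_t\equiv X_t\pmod C,\qquad |w_t|\le R,\qquad\sum_t|w_t-w_{t-1}|\le2R .$$

Say that period $t$ *overflows* if $w_t>\delta_t$. By (3), $|\delta_t-w_t|<C$. Thus $e_t=C+\delta_t-w_t$ if $t$ overflows, and $e_t=\delta_t-w_t$ otherwise. On a plateau this gives $e_t\ge|w_t|$, because $R\le C/2$.

For block $i$, let $E_i$ be the total empty space in the notch, $\mu_i$ the maximum of $|w_t|$ in the notch, and $\pi_i$ the minimum of $|w_t|$ on the plateau. Put $\pi_0=|w_0|=0$. Between the indices attaining $\pi_{i-1}$ and $\pi_i$, the sequence $w$ varies by at least $2\mu_i-\pi_{i-1}-\pi_i$. Hence
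$$\sum_i\mu_i\le R+\sum_i\pi_i.\tag{5}$$
By (4), we also have $\sum_iE_i+2\lambda\sum_i\pi_i\le\lambda Z$. Adding $\lambda$ times (5), and using $\sum_iz_i=2Z$ and $R=k+Z$, we obtain
$$\sum_i\sigma_i+\lambda\sum_i\pi_i\le\lambda k,\qquad\text{where }\sigma_i=E_i+\lambda(\mu_i-z_i).\tag{6}$$

There are three cases for notch $i$.

- **Neither period overflows.** Then $\mu_i\ge z_i$, so $\sigma_i\ge0$.
- **Both periods overflow.** By (3), $E_i\ge\lambda z_i-2\mu_i$, so $\sigma_i\ge(\lambda-2)\mu_i\ge0$.
- **Exactly one period overflows.** Then $\mu_i\ge z_i'$ and $E_i\ge C-z_i-\mu_i$, so
$$\sigma_i\ge C-(\lambda+1)z_i+(\lambda-1)z_i'=(2k-2)N-\lambda(\lambda+1)\nu_i\ge2\lambda^2\nu>\lambda k .$$

All terms of (6) are non-negative. The third case therefore cannot occur, and $\sum_i\pi_i\le k$.

Let $F$ be the set of notches in the first case. By (5),
$$\sum_{i\in F}z_i\le R+k=Z+2k .$$
For the other notches, (6) gives $\sum_{i\notin F}\mu_i\le\lambda k/(\lambda-2)\le2k$. Thus $\lambda Z\ge\sum_{i\notin F}E_i\ge\lambda\sum_{i\notin F}z_i-4k$, and so
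$$\sum_{i\notin F}z_i\le Z+k .$$
Both sums are multiples of $2k+1$, as is $Z$, so each is at most $Z$. They add up to $2Z$, so both equal $Z$.

The horizon has $\mathcal O(k^2)$ periods and all numbers have polynomial length, which completes the reduction. □

The hardness is in the ordinary sense, since dynamic programming over $X_t\in\{0,\dots,D_T\}$ takes pseudo-polynomial time.

**Corollary 1.** *Fix a rational $\theta\ge0$. Consider the instances with $a_t=a$, $g_t=g>0$, $h_t=0$ and $c_t=\theta\,(g/C)\,t$, with arbitrary setup costs and arbitrary $B$, $C$ and $P$. This class is NP-hard if $\theta=1$, and is solvable in polynomial time otherwise.*

*Proof.* For $\theta=1$ the class contains the instances of Theorem 3. In general $\eta(i,j)=(1-\theta)\,g(i,j)/C$, so $\varepsilon=|1-\theta|$. Theorem 2 applies when $\theta\ne1$. □

## 7 Conclusion and perspectives

Once storage is paid by the pallet, the two ways of charging for production behave differently. Batch prices may fluctuate freely without affecting polynomial solvability. A unit price that rises just enough to pay for a full pallet makes the problem NP-hard. Table 1 collects the results.

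**Table 1:** Complexity of CLSP-SWS with constant $B$, $C$ and $P$, where $L=\log_2(2+C+D_T)$.

| Linear costs | Further assumptions | Complexity |
|---|---|---|
| (NS) | $P=+\infty$ | $\mathcal O(T^{6}L\log T)$ |
| (NS) | $B$ divides $P$ | $\mathcal O(T^{11}L\log T)$ |
| (NS) | none | $\mathcal O(T^{16}L\log T)$ |
| arbitrary | none | polynomial in the input length and $\Lambda$ |
| $c_t=t$, $h_t=0$ | $P=+\infty$, $B=C+1$, $f_t=0$, $a_t=a$, $g_t=C$ | NP-hard |

The exponents are large, and we have not tried to optimize them. Two other questions remain open. We do not know the complexity when (NS) fails in only a bounded number of periods, even a single one. We also do not know whether Theorem 1 extends to backlogging, where the proof of Property 1 no longer applies.
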